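\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\medskip}
\def\paradot#1{\medskip\noindent{\bf\boldmath #1.}}
\def\vv#1{\boldsymbol{#1}}
\def\m#1{\mathbf{#1}}
\def\R{\mathbb{R}}\def\N{\mathbb{N}}\def\Z{\mathbb{Z}}\def\C{\mathbb{C}}\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}\def\cC{\mathcal{C}}\def\cI{\mathcal{I}}
\def\cQ{\mathcal{Q}}\def\cR{\mathcal{R}}
\def\AS{\mathrm{AS}}\def\Cat{\mathrm{Cat}}

\begin{document}
\title{\bf On the Number of Determinants Needed to Represent Smooth Anti-Symmetric Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural wave functions for fermions are commonly sums of generalized Slater determinants,
whose orbitals may depend on all particles.
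For $n$ particles on a line, one determinant with analytic orbitals represents any
analytic anti-symmetric function, and Hutter asked what happens in dimension $d>1$.
We study the number $K(n,d)$ of determinants with smooth orbitals that are needed
to represent every smooth anti-symmetric function exactly.
In the plane, $K$ is within a factor $n^3$ of the $n$th Catalan number.
In every dimension $K\le 24^{(d+3)n}$, where the best previous bound we know of is $(n!)^{d-1}$.
For fixed $d\ge2$, the rate $\gamma_d=\lim_n K(n,d)^{1/n}$ exists and is at least
$\max\{4,e^d/(10d)\}$. Hence $\gamma_2=4$ and $\ln\gamma_d=\Theta(d)$.
The same holds with analytic functions or polynomials in place of smooth functions.
The main step is an elementary proof that the coinvariant algebra of the symmetric group
in $d$ sets of variables is spanned by the permutations of exponentially many monomials.
The lower bounds extend to approximation with $n(n-1)$ derivatives,
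but not to uniform approximation.
\end{abstract}

\setcounter{tocdepth}{1}\tableofcontents

\section{Introduction}\label{sec:intro}

\paradot{Generalized Slater determinants}
Let $\m X=(\vv x_1,\dots,\vv x_n)$ list the positions of $n$ particles in $\R^d$.
A function $\psi(\m X)$ is anti-symmetric (AS) if exchanging two particles flips its sign.
An \emph{orbital} is a function $\varphi(\vv x_i|\vv x_{\ne i})$ of all $n$ particles
that is symmetric in the $n-1$ particles behind the bar.
Any $n$ orbitals define a generalized Slater determinant (GSD)
\[
  \det\Phi(\m X),\qquad \Phi_{il}(\m X):=\varphi_l(\vv x_i|\vv x_{\ne i}),
\]
which is AS. The FermiNet \cite{Pfau:20} is a sum of GSDs whose orbitals are computed
by a permutation-equivariant network.

\paradot{Smoothness}
Hutter \cite{Hutter:20} showed that one GSD represents any AS function if its orbitals
may be discontinuous. An analytic $\psi$ needs only one GSD with analytic orbitals
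if $d=1$ or $n=2$. He left open whether one GSD can preserve smoothness or analyticity
when $d>1$ and $n>2$.
The question matters because the kinetic energy involves derivatives of $\psi$,
and networks with smooth activation functions compute smooth orbitals.

We ask for the number of determinants.
Fix one of three classes of real functions on $\R^{dn}$:
smooth ($\cC^\infty$), real-analytic, or polynomial.
Let $K(n,d)$ be the least $K$ such that every AS function in the class equals
a sum of $K$ GSDs with orbitals in the class.
All orbitals may depend on the function to be represented.

\paradot{Main result}
Let $\Cat_n:=\frac1{n+1}\binom{2n}{n}$ be the $n$th Catalan number.

\begin{theorem}[Number of smooth determinants]\label{thm:main}
For each of the three classes:
\begin{itemize}\itemsep=0ex
\item[(a)] $K(n,d)\le 24^{(d+3)n}$ for all $n,d\ge1$.
\item[(b)] $\dfrac{2\,\Cat_n}{n^2(n+1)}\le K(n,2)\le\Cat_n$ for all $n\ge 1$.
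\item[(c)] For each $d\ge2$ the limit $\gamma_d:=\lim_{n\to\infty}K(n,d)^{1/n}$ exists
and does not depend on the class. It satisfies $\gamma_2=4$ and
\[
  \max\Big\{4,\ \frac{e^d}{10d}\Big\}\ \le\ \gamma_d\ \le\ 24^{d+3}.
\]
\end{itemize}
\end{theorem}

So for $d\ge2$ and $n$ large in terms of $d$, the logarithm of $K(n,d)$ equals the number
$dn$ of coordinates, up to absolute constant factors.

\paradot{Content}
Section~\ref{sec:related} compares this with earlier work.
Section~\ref{sec:coinv} shows that, up to a factor $O(n^{d+1})$, the number $K(n,d)$
is the dimension $c(n,d)$ of the AS part of the diagonal coinvariant algebra.
Section~\ref{sec:plane} deduces (b) from Haiman's formula for $c(n,2)$.
We know of no proven formula for $d\ge3$, and bound $c(n,d)$ directly,
from above in Section~\ref{sec:upper} and from below in Section~\ref{sec:lower}.
Section~\ref{sec:disc} lists what remains open, and Appendix~\ref{app:notation} collects the symbols.

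\paradot{Remarks}
The upper bounds use a fixed list of conventional Slater determinants of monomials,
each multiplied by a symmetric function.
For fixed $d$ and worst-case $\psi$, general orbitals therefore save at most a polynomial
factor over this simpler form.
The lower bounds come from a neighbourhood of a configuration in which all particles coincide.
They concern exact representation, or approximation together with $n(n-1)$ derivatives.
They say nothing about approximation in $L^\infty$ or in energy.

\section{Related Work}\label{sec:related}

\paradot{Hutter (2020) \cite{Hutter:20}}
For $d=1$, Hutter divides $\psi$ by the Vandermonde determinant and places the symmetric
quotient in one orbital. Our upper bound extends this construction:
in dimension $d$, the role of the Vandermonde determinant is shared among $c(n,d)$ determinants.
Our lower bound starts from the expansion of orbitals into monomials and power sums
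that he uses to prove universality of equivariant networks.

\paradot{Ye\&al.(2024) \cite{Ye:24}, Chen\&Lu (2023) \cite{Chen:23}}
Every continuous AS function is a sum of $dn+1$ GSDs with continuous orbitals \cite{Ye:24}.
On a compact domain it is also a continuous odd function of polynomially many fixed
AS functions \cite{Chen:23}. Neither construction claims to preserve smoothness.
Theorem~\ref{thm:main} shows that for $d\ge2$ no polynomial number of GSDs can do so.

\paradot{Approximation \cite{Carleo:26,Fu:26,Zweig:22}}
Few determinants with symmetric factors suffice under weaker notions of completeness,
such as the variational one \cite{Carleo:26}; see also \cite{Fu:26}.
The exponential lower bound of \cite{Zweig:22} is for conventional Slater determinants,
whose orbitals see only one particle.

\paradot{Huang\&al.(2023) \cite{Huang:23}}
This is the closest work on lower bounds, and we share its idea of counting parameters.
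For $d=3$, Theorem~1.1 of its arXiv version states that a generic homogeneous AS polynomial
of large degree $D$ needs at least $n^{3n-3}$ GSDs with homogeneous polynomial orbitals.
That bound cannot hold as stated.
Lemma~\ref{lem:gen} below produces homogeneous orbitals and needs at most
$\min\{(n!)^2,24^{6n}\}$ determinants, and for $n=2$ one suffices.
The count in \cite[Sec.4]{Huang:23} takes the parameter space to be largest when all orbitals
have degree $D/n$, but it is larger when one orbital carries almost all of the degree.
We count parameters in a finite-dimensional quotient instead, which needs no assumption
on degrees and also covers non-polynomial orbitals.

\paradot{Diagonal coinvariants \cite{Haiman:94,Haiman:02,Bergeron:13}}
Haiman \cite{Haiman:02} proved $c(n,2)=\Cat_n$ using the Hilbert scheme of points in the plane.
For $d=3$ the formula $c(n,3)=\frac{2}{n(n+1)}\binom{4n+1}{n-1}$ has been conjectured
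\cite{Haiman:94,BPR:12}. General $d$ is studied in \cite{Bergeron:13}.
Treating the $d$ coordinates separately gives the classical bound $c(n,d)\le(n!)^{d-1}$,
which appears in physics as Sunko's number of ``shapes'' \cite{Sunko:16}.
We are not aware of an earlier bound that is exponential in $n$ for any $d\ge3$.

\section{From Determinants to Coinvariants}\label{sec:coinv}

This section reduces the number of determinants to the dimension of a vector space.
The reason is that, modulo symmetric functions vanishing at the origin,
an orbital can no longer see the other particles.

\paradot{Notation}
For a permutation $\pi\in S_n$ with sign $\sigma(\pi)$, let
$S_\pi(\m X):=(\vv x_{\pi(1)},\dots,\vv x_{\pi(n)})$, and let
$\AS[f]:=\sum_\pi\sigma(\pi)\,f\circ S_\pi$.
An exponent vector $\vv p\in\N_0^d$ defines a monomial $\vv x^{\vv p}$ of degree
$|\vv p|:=p_1+\dots+p_d$.
For $\m P=(\vv p_1,\dots,\vv p_n)$ put $\m X^{\m P}:=\prod_i\vv x_i^{\vv p_i}$.
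Then $\AS[\m X^{\m P}]=\det(\vv x_i^{\vv p_l})_{i,l}$ is a \emph{monomial Slater determinant}.
Taking one for each $n$-element subset of $\N_0^d$ gives a linear basis of the AS polynomials.

We use Hermite interpolation twice: a polynomial can be given prescribed Taylor polynomials
of any fixed order at finitely many distinct points.

\paradot{The coinvariant algebra}
Let $\cR$ be the ring of real polynomials in $\m X$, and let $\cI$ be the ideal generated by
the symmetric polynomials without constant term.
It is homogeneous and stable under permutations. We write $\equiv$ for congruence modulo $\cI$.
The quotient $\cQ:=\cR/\cI$ is the \emph{diagonal coinvariant algebra}.
Its symmetric elements are the constants. Let $\cA\subseteq\cQ$ be the space of its AS elements, and
\[
  c=c(n,d):=\dim\cA .
\]
For a linear form $\ell$ on $\R^d$ we have $\prod_l(z-\ell(\vv x_l))\equiv z^n$ coefficientwise.
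Setting $z=\ell(\vv x_i)$ gives $\ell(\vv x_i)^n\equiv0$.
Since $n$th powers of linear forms span all forms of degree $n$,
\begin{equation}\label{eq:nil}
  \vv x_i^{\vv p}\equiv0\qquad\text{whenever }|\vv p|\ge n .
\end{equation}
In particular every monomial of degree larger than $N:=n(n-1)$ lies in $\cI$, so $c$ is finite.
Fix monomial Slater determinants $\Delta_1,\dots,\Delta_c$ whose classes form a basis of $\cA$.
For $d=1$ we have $c=1$, and $\Delta_1$ is the Vandermonde determinant.

\begin{theorem}[Determinants versus coinvariants]\label{thm:reduce}
Let $m:=\binom{n+d-1}{d}$.
\begin{itemize}\itemsep=0ex
\item[(i)] Every smooth (analytic, polynomial) AS function is
$\psi=\sum_{b=1}^c\phi_b\Delta_b$ with smooth (analytic, polynomial) symmetric $\phi_b$.
\item[(ii)] Let $K<c/(nm)$. For almost all $\vv t\in\R^c$, the polynomial
$\psi=\sum_bt_b\Delta_b$ is not a sum of $K$ GSDs with real or complex $\cC^N$ orbitals
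on any neighbourhood of $\m X=0$. Nor is it a $\cC^N$ limit of such sums there.
\end{itemize}
Consequently $c/(nm)\le K(n,d)\le c$ for each of the three classes.
\end{theorem}

Part (i) is an instance of a known principle for compact groups \cite{Poenaru:76}.
We include the short argument.

\medskip
\begin{proof}
(i) The polynomial case is Lemma~\ref{lem:gen} below.
Let $\psi$ be smooth and AS, and fix a point $\m X_0$ and an order $k$.
Choose a polynomial $f$ that agrees with $\psi$ to order $k$ at all permutations of $\m X_0$.
Then $\AS[f]/n!$ agrees with $\psi$ to order $k$ at $\m X_0$,
and by Lemma~\ref{lem:gen} it lies in the ideal generated by the $\Delta_b$.
As $k$ is arbitrary, Krull's intersection theorem shows that the Taylor series of $\psi$
at $\m X_0$ lies in the ideal of formal power series generated by the $\Delta_b$.

Malgrange's theorem \cite[Ch.VI]{Malgrange:66} says that a smooth function belongs to the ideal
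of $\cC^\infty$ generated by finitely many analytic functions
if the corresponding statement holds for its Taylor series at every point.
Hence $\psi=\sum_bg_b\Delta_b$ with smooth $g_b$.
If $\psi$ is analytic, the $g_b$ can be chosen analytic.
Locally this holds because formal power series are faithfully flat over convergent ones.
The local solutions can be glued because the sheaf of relations among the $\Delta_b$ is coherent,
and coherent analytic sheaves on $\R^{dn}$ have vanishing first cohomology \cite{Cartan:57}.

Applying $\AS[\cdot]/n!$ to $\psi=\sum_bg_b\Delta_b$ replaces $g_b$ by the symmetric function
$\phi_b:=\frac1{n!}\sum_\pi g_b\circ S_\pi$.
Multiplying one orbital of $\Delta_b$ by $\phi_b$ turns $\phi_b\Delta_b$ into a GSD,
so $K(n,d)\le c$.

(ii) Extend scalars to $\C$. For $f\in\cC^N$ near the origin, let $Tf\in\cQ$ be the class
of its Taylor polynomial of order $N$. The map $T$ is linear and commutes with permutations.
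It is multiplicative because monomials of degree larger than $N$ lie in $\cI$.

The Taylor polynomial of an orbital $\varphi(\vv x_1|\vv x_{\ne1})$ is symmetric in
$\vv x_2,\dots,\vv x_n$. Power sums generate the symmetric polynomials \cite{Weyl:46},
so it is a polynomial in $\vv x_1$ and the sums $\sum_{l\ne1}\vv x_l^{\vv p}$ with $\vv p\ne0$.
Each such sum is $\equiv-\vv x_1^{\vv p}$.
By \eqref{eq:nil} and symmetry, there is therefore a polynomial $u$ on $\R^d$
of degree at most $n-1$ with
\[
  T\varphi(\vv x_i|\vv x_{\ne i})\equiv u(\vv x_i)\qquad\text{for all }i .
\]
It has $m$ coefficients. For a GSD we get $T\det\Phi\equiv\det(u_l(\vv x_i))_{i,l}$.

So $T$ sends all sums of $K$ GSDs into the image of one polynomial map $\C^{Knm}\to\cA\cong\C^c$.
If $Knm<c$, the $c$ components of this map are algebraically dependent,
so some nonzero polynomial $\Theta$ vanishes on its image.
By continuity of $T$, also $\Theta(T\psi)=0$ for every $\cC^N$ limit $\psi$ of such sums.
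But $T\sum_bt_b\Delta_b$ has coordinates $\vv t$, and $\Theta(\vv t)\ne0$ for almost all real $\vv t$.
\end{proof}

The proof used the following form of Nakayama's lemma.

\begin{lemma}[Generators]\label{lem:gen}
Every homogeneous AS polynomial of degree $D$ equals $\sum_b\phi_b\Delta_b$, where each
$\phi_b$ is zero or a homogeneous symmetric polynomial of degree $D-\deg\Delta_b$.
\end{lemma}

\begin{proof}
Use induction on $D$. After subtracting a linear combination of the $\Delta_b$ of degree $D$,
the polynomial lies in $\cI$. It is then $\sum_k s_kg_k$, with $s_k$ symmetric and homogeneous
of positive degree and $g_k$ homogeneous of degree $D-\deg s_k$.
Anti-symmetrizing replaces $g_k$ by $\AS[g_k]/n!$, to which the induction hypothesis applies.
\end{proof}

\paradot{Fixed determinants}
In part (i) the number $c$ is exactly optimal.
For smooth symmetric $\phi$ and smooth AS $\chi$ we have $T(\phi\chi)=\phi(0)\,T\chi$.
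So any fixed list of smooth AS functions that can replace $\Delta_1,\dots,\Delta_c$
has images under $T$ that span $\cA$.

\section{Two-Dimensional AntiSymmetry}\label{sec:plane}

In the plane the dimension $c$ is known, and Theorem~\ref{thm:reduce} gives the exact rate of growth.

\begin{theorem}[Haiman \cite{Haiman:02}, see also \cite{Garsia:96}]\label{thm:haiman}
For $d=2$, the AS part of the diagonal coinvariant algebra has dimension $c(n,2)=\Cat_n$.
\end{theorem}

For $d=2$ we have $nm=n^2(n+1)/2$. This proves Theorem~\ref{thm:main}(b).
Since $\Cat_n^{1/n}\to4$, it also gives $\gamma_2=4$.

\paradot{Consequences for all $d\ge2$}
A planar AS function is also an AS function in $\R^d$ that ignores $d-2$ coordinates,
and any representation of it can be restricted to the plane.
So the lower bound in (b) holds for every $d\ge2$.
It exceeds $1$ for $n\ge6$, which answers Hutter's question negatively for these $n$
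in the smooth and the analytic case.
For $n=10$ at least $31$ determinants are needed, and for $n=20$ more than $1.5$ million.
By Theorem~\ref{thm:reduce}(ii), the same numbers are necessary for a sum of GSDs with smooth
network orbitals to approximate all smooth AS functions in $\cC^N$ on compacta,
however large the network.

\section{$d$-Dimensional AntiSymmetry: Upper Bound}\label{sec:upper}

We regard a monomial $\m X^{\m P}$ as a cloud of $n$ points $\vv p_i$ in the lattice $\N_0^d$.
We show that if many of these points are far apart, the monomial can be rewritten modulo $\cI$
in terms of more concentrated clouds. Only exponentially many clouds then remain.

\begin{theorem}[Exponentially many monomials span]\label{thm:upper}
For all $n,d\ge1$, the algebra $\cQ$ is spanned by the permutations of at most
\[
  5^n\binom{9n}{n}^{d+2}\ \le\ 24^{(d+3)n}
\]
monomials. Hence $c(n,d)\le24^{(d+3)n}$ and $\dim\cQ\le24^{(d+3)n}\,n!$.
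\end{theorem}

The proof has four steps: (1) relations among a subset of the particles,
(2) products of minors, (3) rewriting a monomial, (4) counting.

\paradot{Relations among a subset of the particles}
Fix a set $J\subseteq\{1,\dots,n\}$ of $j\ge1$ particles.
Let $w_i$, $i\in J$, be independent exponential random variables of mean $1$,
so that $\E w_i^k=k!$. For a polynomial $f$ on $\R^d$ put
\[
  L(f):=\sum_{i\in J}w_if(\vv x_i).
\]
Expectations are over the $w_i$ only, so they are polynomials in $\m X$.
The next lemma restates the classical relations for complete homogeneous symmetric polynomials.

\begin{lemma}[Moment relations]\label{lem:moment}
If $k>n-j$ and $f_1,\dots,f_k$ are polynomials on $\R^d$ without constant term, then
$\E[L(f_1)\cdots L(f_k)]\in\cI$.
\end{lemma}

\begin{proof}
Let $f(0)=0$. In $\prod_{i=1}^n(1-zf(\vv x_i))$, the coefficients of the positive powers of $z$
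are symmetric without constant term. So in $\cQ[[z]]$,
\[
  \prod_{i\in J}\frac1{1-zf(\vv x_i)}\ =\ \prod_{i\notin J}\big(1-zf(\vv x_i)\big).
\]
The right side has degree at most $n-j<k$ in $z$.
By the multinomial theorem, the coefficient of $z^k$ on the left is
\[
  \sum_{\sum_{i\in J}k_i=k}\ \prod_{i\in J}f(\vv x_i)^{k_i}\ =\ \frac1{k!}\,\E[L(f)^k].
\]
Hence $\E[L(f)^k]\in\cI$. Apply this to $f=t_1f_1+\dots+t_kf_k$ for all real $t_r$,
and take the coefficient of $t_1\cdots t_k$.
\end{proof}

\paradot{Products of minors}
The random weights are useful because they factor out of a determinant.

\begin{lemma}[Products of minors]\label{lem:minor}
Let $a:=\lfloor n/j\rfloor$. For $r=1,\dots,2a$ and $l\in J$, let $f_{r,l}$ be polynomials
on $\R^d$ without constant term, and let $V_r:=(f_{r,l}(\vv x_i))_{i,l\in J}$.
Then $\det V_1\cdots\det V_{2a}\in\cI$.
\end{lemma}

\begin{proof}
For $s=1,\dots,a$ consider the $j\times j$ matrix
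\[
  H_s:=\big(L(f_{2s-1,l}\,f_{2s,l'})\big)_{l,l'\in J}
      \ =\ V_{2s-1}^\top\,\mathrm{diag}(w_i)\,V_{2s}.
\]
By the first expression, $\det H_1\cdots\det H_a$ is a linear combination of products of $aj$
factors $L(f)$ with $f(0)=0$. Since $aj>n-j$, its expectation lies in $\cI$ by Lemma~\ref{lem:moment}.
By the second expression, this expectation is
\[
  \E\Big[\prod_{i\in J}w_i^a\Big]\prod_{r=1}^{2a}\det V_r\ =\ (a!)^j\prod_{r=1}^{2a}\det V_r .
\]
Dividing by $(a!)^j$ proves the claim.
\end{proof}

\paradot{Rewriting a monomial}
Distances in $\Z^d$ are now measured in the maximum norm $\|\cdot\|_\infty$.
Call $\m P$ \emph{loose} if there is a set $J$ of some size $j\ge1$ such that the $j+1$ points
$0$ and $\vv p_i$, $i\in J$, have pairwise distances larger than $4\lfloor n/j\rfloor$.
Otherwise call $\m P$ \emph{tight}. This depends only on the multiset of the $\vv p_i$.
The \emph{energy} of $\m X^{\m P}$ is the integer $\sum_{i=1}^n\sum_{\nu=1}^dp_{i\nu}^2$.
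It plays the role that the dominance order has in the straightening method of \cite{Garsia:84}.

\begin{lemma}[Loose monomials reduce]\label{lem:reduce}
If $\m P$ is loose, then $\m X^{\m P}$ is congruent modulo $\cI$ to a linear combination of
monomials of smaller energy.
\end{lemma}

\begin{proof}
Take $J$ as in the definition, and put $a:=\lfloor n/j\rfloor$ and $q:=2a+1$.
For $r=0,\dots,2a$ and $p\in\N_0$ let $h_r(p):=\lfloor(p+r)/q\rfloor$.
Each $h_r$ is non-decreasing, and
\begin{equation}\label{eq:hermite}
  \sum_{r=0}^{2a}h_r(p)=p,\qquad\qquad h_r(p)=h_r(p')\ \Longrightarrow\ |p-p'|\le2a .
\end{equation}
The first statement is Hermite's identity. We apply $h_r$ to vectors coordinatewise.
Each $\vv p_i$ with $i\in J$ has a coordinate larger than $4a\ge q$, so $h_r(\vv p_i)\ne0$.
By Lemma~\ref{lem:minor}, the polynomial
\[
  \prod_{i\notin J}\vv x_i^{\vv p_i}\ \cdot\ \prod_{i\in J}\vv x_i^{h_0(\vv p_i)}\ \cdot\
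  \prod_{r=1}^{2a}\det\big(\vv x_i^{h_r(\vv p_l)}\big)_{i,l\in J}
\]
lies in $\cI$. Expand the determinants. Each choice of permutations $\pi_1,\dots,\pi_{2a}$ of $J$
contributes a term $\pm\m X^{\m P'}$, where $\vv p'_i=\vv p_i$ for $i\notin J$ and,
with $\pi_0:=\mathrm{id}$,
\[
  \vv p'_i=\sum_{r=0}^{2a}h_r(\vv p_{\pi_r(i)})\qquad\text{for }i\in J .
\]
If all $\pi_r$ are the identity, the term is $+\m X^{\m P}$.
It suffices to show that every other term has smaller energy.

Fix a coordinate $\nu$ and abbreviate $y_i:=p_{i\nu}$.
The sequences $(h_r(y_i))_{i\in J}$ and $(h_s(y_i))_{i\in J}$ are similarly ordered,
so the rearrangement inequality gives
\begin{equation}\label{eq:rearr}
  \sum_{i\in J}h_r(y_{\pi_r(i)})\,h_s(y_{\pi_s(i)})\ \le\ \sum_{i\in J}h_r(y_i)\,h_s(y_i).
\end{equation}
Summing over $r,s\in\{0,\dots,2a\}$ and over $\nu$ shows that the energy of $\m X^{\m P'}$
is at most that of $\m X^{\m P}$.

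Suppose the energies are equal, and fix $s$.
Then \eqref{eq:rearr} with $r=0$ is an equality for every $\nu$.
No two of the pairs $(h_0(y_i),h_s(y_{\pi_s(i)}))$ can be strictly oppositely ordered,
since exchanging their second entries would raise the sum above its maximum.
So these pairs match the sorted first entries with the sorted second entries.
The pairs $(h_0(y_l),h_s(y_l))$ do the same, hence the two multisets of pairs coincide.
For each $i\in J$ there is thus an $l\in J$, depending on $\nu$, with
\[
  h_0(y_i)=h_0(y_l)\qquad\text{and}\qquad h_s(y_{\pi_s(i)})=h_s(y_l).
\]
By \eqref{eq:hermite}, $|y_i-y_{\pi_s(i)}|\le4a$. This holds for every coordinate, so
$\|\vv p_i-\vv p_{\pi_s(i)}\|_\infty\le4a$. The choice of $J$ forces $\pi_s(i)=i$.
Hence all $\pi_s$ are the identity.
\end{proof}

\paradot{Counting}
We encode a tight cloud by a tree with short edges, found by farthest-point traversal
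\cite{Gonzalez:85}.

\begin{lemma}[Few clouds are tight]\label{lem:count}
There are at most $5^n\binom{9n}{n}^{d+2}$ tight multisets of $n$ points in $\N_0^d$.
\end{lemma}

\begin{proof}
Put $\vv p_0:=0$. Number the points of a tight multiset so that, among those not yet numbered,
$\vv p_j$ is farthest from $\{\vv p_0,\dots,\vv p_{j-1}\}$. Call this distance $\rho_j$.
Then $\rho_1\ge\dots\ge\rho_n$, so $\vv p_0,\dots,\vv p_j$ have pairwise distances at least $\rho_j$.
Tightness gives $\rho_j\le4n/j$.

Join each $\vv p_j$, $j\ge1$, to a nearest earlier point, and label this edge $e$ by the
difference $\vv z_e\in\Z^d$. Order the children of each vertex arbitrarily and forget the numbering.
We obtain a rooted plane tree with $n$ labelled edges.
It determines the multiset, by adding labels along paths from the root. Its labels satisfy
\begin{equation}\label{eq:labels}
  \prod_e\big(2\|\vv z_e\|_\infty+1\big)\ \le\ \prod_{j=1}^n\frac{8n+j}{j}\ =\ \binom{9n}{n}.
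\end{equation}
There are $\Cat_n\le4^n$ rooted plane trees with $n$ edges. Fix one of them, and give
each labelling the weight $\prod_e(2\|\vv z_e\|_\infty+1)^{-d-2}$.
At most $(2\rho+1)^d$ vectors have norm $\rho$, so the total weight of all labellings is at most
\[
  \Big(\sum_{\rho\ge0}\frac1{(2\rho+1)^2}\Big)^n\ \le\
  \Big(1+\sum_{\rho\ge1}\frac1{4\rho(\rho+1)}\Big)^n\ =\ \Big(\frac54\Big)^n .
\]
A labelling that satisfies \eqref{eq:labels} has weight at least $\binom{9n}{n}^{-d-2}$.
So each tree has at most $(5/4)^n\binom{9n}{n}^{d+2}$ such labellings.
\end{proof}

\paradot{Proof of Theorem~\ref{thm:upper}}
By Lemma~\ref{lem:reduce} and induction on the energy, the tight monomials span $\cQ$.
Lemma~\ref{lem:count} counts them up to permutation.
The binomial theorem gives $\binom{9n}{n}8^{8n}\le9^{9n}$, and $9^9/8^8<24$,
which yields the numerical bound.
Finally, $\cA$ is spanned by the classes of $\AS[\m X^{\m P}]$ with $\m P$ tight,
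and permuting $\m P$ changes only their sign.
\hfill\rule{1.4ex}{1.4ex}

\medskip
Together with Theorem~\ref{thm:reduce}, this proves Theorem~\ref{thm:main}(a).
The determinants are explicit: those with tight exponent sets suffice.

\section{$d$-Dimensional AntiSymmetry: Lower Bound}\label{sec:lower}

We now show that the exponent in Theorem~\ref{thm:upper} has the right order in $d$.
First we check that the growth rate exists.
Then we compare the partition functions of free fermions and free bosons in a harmonic trap.
At a suitable temperature there are too few symmetric polynomials to produce all AS polynomials
from a short list.

\paradot{Existence of the rate}
Two distant clusters of particles behave independently.

\begin{lemma}[Supermultiplicativity]\label{lem:super}
$c(n+n',d)\ge c(n,d)\,c(n',d)$ for all $n,n'\ge1$.
\end{lemma}

\begin{proof}
Subscripts on $\cQ$ and $\cA$ indicate the number of particles.
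Let $\m X_0$ have its first $n$ particles at the origin and its other $n'$ particles at a common
point $\ne0$. Its stabilizer is $S_n\times S_{n'}$.
For a polynomial $f$ in $n+n'$ particles, let $T_0f$ be the class of $\m Y\mapsto f(\m X_0+\m Y)$
in $\cQ_n\otimes\cQ_{n'}$.
This is a ring homomorphism that commutes with $S_n\times S_{n'}$.
It sends symmetric polynomials to constants.
By Lemma~\ref{lem:gen}, the image of all AS polynomials has dimension at most $c(n+n',d)$.

We show that this image contains $\cA_n\otimes\cA_{n'}$.
By \eqref{eq:nil}, $T_0f$ depends only on the Taylor polynomial of $f$ at $\m X_0$ of order
$k:=n(n-1)+n'(n'-1)$.
Given AS polynomials $\psi,\psi'$ in $n$ and $n'$ particles, define $g$ by
$g(\m X_0+\m Y):=\psi(\vv y_1,\dots,\vv y_n)\,\psi'(\vv y_{n+1},\dots,\vv y_{n+n'})$.
Choose a polynomial $f$ that agrees to order $k$ with $g$ at $\m X_0$,
and with $0$ at all other points of the orbit of $\m X_0$.
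Then $\AS[f]$ agrees with $n!\,n'!\,g$ to order $k$ at $\m X_0$.
So $T_0\AS[f]$ is the class of $n!\,n'!\,\psi\otimes\psi'$.
\end{proof}

By Fekete's lemma and Theorem~\ref{thm:upper}, $c(n,d)^{1/n}$ has a finite limit.
For fixed $d$, the factor $nm$ in Theorem~\ref{thm:reduce} is polynomial in $n$.
So $K(n,d)^{1/n}$ has the same limit $\gamma_d$ in all three classes.
The next theorem completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}[The rate is exponential in the dimension]\label{thm:lower}
$\gamma_d\ge\max\{4,e^d/(10d)\}$ for all $d\ge2$.
\end{theorem}

\begin{proof}
Section~\ref{sec:plane} gives $\gamma_d\ge4$, and $e^d/(10d)<4$ for $2\le d\le5$.
So fix $d\ge6$. All $o(1)$ terms refer to $n\to\infty$.

\emph{Partition functions.} For $\beta>0$ let
\[
  Z(\beta):=\sum_{\vv p\in\N_0^d}e^{-\beta|\vv p|}=(1-e^{-\beta})^{-d},\qquad
  G(\beta):=\sum_{b=1}^ce^{-\beta\deg\Delta_b}.
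\]
Let $F(\beta)$ be the sum of $e^{-\beta(|\vv p_1|+\dots+|\vv p_n|)}$ over all $n$-element subsets
of $\N_0^d$, and $B(\beta)$ the same sum over multisets.
These are the Hilbert series of the AS and of the symmetric polynomials, evaluated at $e^{-\beta}$.
Counting dimensions in each degree, Lemma~\ref{lem:gen} gives $F\le GB$.
The $\Delta_b$ belong to distinct subsets, so $G\le F$. Thus
\begin{equation}\label{eq:sandwich}
  F/B\ \le\ G\ \le\ Z^n/n! .
\end{equation}
From now on $\beta:=(d/n)^{1/d}$, which tends to $0$.
For fixed $s>0$ we have $Z(s\beta)=(1+o(1))\,s^{-d}n/d$, so by Stirling's formula
\begin{equation}\label{eq:stirling}
  \frac1n\ln\frac{Z(s\beta)^n}{n!}\ =\ 1-\ln d-d\ln s+o(1).
\end{equation}

\emph{Bosons.} A multiset of size $n$ is determined by its nonzero elements, so
$B(\beta)\le\prod_{\vv p\ne0}(1-e^{-\beta|\vv p|})^{-1}$.
Expanding the logarithm and using $Z(u)\le(1+1/u)^d$,
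\[
  \ln B(\beta)\ \le\ \sum_{k\ge1}\frac{Z(k\beta)-1}{k}\ \le\
  \sum_{r=1}^d\binom dr\zeta(r+1)\beta^{-r}\ =\ \big(\zeta(d+1)+o(1)\big)\frac nd ,
\]
where the Riemann zeta function satisfies $\zeta(d+1)\le\zeta(7)<1.01$.

\emph{Fermions.} Draw independent samples from $\mu(\vv p):=e^{-\beta|\vv p|}/Z(\beta)$,
and let $q_k$ be the probability that the first $k$ are distinct.
Then $F(\beta)=q_nZ(\beta)^n/n!$. Two samples coincide with probability $\kappa/n$, where
\[
  \kappa:=nZ(2\beta)/Z(\beta)^2\ =\ d\,2^{-d}+o(1).
\]
As $d\,2^{-d}\le3/32$, we have $\kappa\le1/4$ for large $n$.
If the first repetition occurs at sample $k$, then this sample equals some sample $i<k$,
and the other $k-2$ earlier samples are distinct. For given $i$ these two events are independent.
Hence, for $2\le k\le n$,
\[
  q_{k-1}-q_k\ \le\ (k-1)\frac\kappa n\,q_{k-2}\ \le\ \kappa\,q_{k-2}.
\]
Starting from $q_0=q_1=1$, induction gives $q_k\ge(1-2\kappa)q_{k-1}\ge q_{k-1}/2$.
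So $q_n\ge(1-2\kappa)^n$.
For $d\ge6$ we have $2d\,2^{-d}\le9/(8d)\le3/16$, and $-\ln(1-u)\le1.11u$ on $[0,3/16]$.
Therefore $\frac1n\ln q_n\ge-1.25/d-o(1)$.

\emph{Comparing two temperatures.} Let $s:=d/(d-1)$, so that $d\ln s\ge1$.
Inserting these estimates and \eqref{eq:stirling} into \eqref{eq:sandwich} gives
\[
  \frac1n\ln G(\beta)\ \ge\ 1-\ln d-\frac{2.26}{d}-o(1),\qquad
  \frac1n\ln G(s\beta)\ \le\ -\ln d+o(1).
\]
The sum $G$ has $c$ terms, so H\"older's inequality with exponents $d$ and $s$ gives
$G(\beta)\le c^{1/d}\,G(s\beta)^{(d-1)/d}$. Hence
\[
  \frac1n\ln c\ \ge\ \frac dn\ln G(\beta)-\frac{d-1}n\ln G(s\beta)\ \ge\ d-\ln d-2.26-o(1).
\]
Since $e^{2.26}<10$, the theorem follows.
\end{proof}

\section{Discussion}\label{sec:disc}

\paradot{Summary}
For fixed $d\ge2$, the number of GSDs needed for exact representation depends strongly on the
regularity required of the orbitals.
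One suffices if they may be discontinuous \cite{Hutter:20},
and $dn+1$ suffice if they are continuous \cite{Ye:24}.
If they are smooth, analytic or polynomial, the number is $\gamma_d^{\,n+o(n)}$,
with $\gamma_2=4$ and $\ln\gamma_d=\Theta(d)$.
Fixed monomial determinants with symmetric factors attain this rate,
and orbitals that depend on all particles do not improve it.

\paradot{Open problems}
We have not determined $\gamma_d$ for any $d\ge3$.
The conjectured formula for $c(n,3)$ would give $\gamma_3=256/27$.
For large $d$ our bounds place $\frac1d\ln\gamma_d$ between $1-o(1)$ and $\ln24+o(1)$,
and we made no attempt to optimize the constant $24$.
The hard functions of Theorem~\ref{thm:reduce}(ii) are generic,
and we have no explicit family that attains the rate $\gamma_d$.

\paradot{Outlook: Fewer derivatives}
Our lower bound uses $n(n-1)$ derivatives at a total collision,
whereas the Schr\"odinger equation involves only two.
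It would be useful to know the exact rate for $\cC^k$ orbitals with $k$ fixed,
and whether it tends to $\gamma_d$ as $k$ grows.

\appendix
\section{List of Notation}\label{app:notation}
\begin{tabbing}
\hspace{0.2\textwidth}\=\kill
{\bf Symbol} \> {\bf Explanation}\\[0.5ex]
AS, GSD \> anti-symmetric, generalized Slater determinant\\
$n,\ d$ \> number of particles, dimension of space\\
$\m X,\ \m P$ \> positions $(\vv x_1,\dots,\vv x_n)$, exponent vectors $(\vv p_1,\dots,\vv p_n)$\\
$\varphi,\ \phi,\ \psi$ \> orbital, symmetric function, AS function\\
$\AS[f]$ \> signed sum of all permutations of $f$\\
$K(n,d)$ \> number of GSDs needed for exact representation\\
$\gamma_d$ \> growth rate $\lim_nK(n,d)^{1/n}$\\
$\cI$ \> ideal generated by symmetric polynomials without constant term\\
$\cQ,\ \cA$ \> coinvariant algebra $\cR/\cI$ and its AS part\\
$c(n,d)$ \> dimension of $\cA$\\
$\Delta_b$ \> monomial Slater determinants giving a basis of $\cA$\\
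$N,\ m$ \> $n(n-1)$ and $\binom{n+d-1}{d}$\\
$T$ \> Taylor polynomial of order $N$ at the origin, modulo $\cI$\\
$J,\ j,\ a$ \> subset of the particles, its size, and $\lfloor n/j\rfloor$\\
$Z,\ F,\ B,\ G$ \> partition functions of one particle, fermions, bosons, and the $\Delta_b$\\
$\Cat_n$ \> $n$th Catalan number
\end{tabbing}

\end{document}
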